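\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Mf}{M^{\mathrm{fix}}}
\newcommand{\Mk}{M^{\mathrm{kn}}}
\newcommand{\Mun}{M^{\mathrm{un}}}

\begin{document}

\title{From fixed design to unknown random design\\ in regression with heteroscedastic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression with a bounded regression function, an arbitrary unknown design law and a noise subject only to a bound on its conditional variance. Any procedure for fixed design and Gaussian noise, of suitably inflated variance, can be converted into an estimator whose expected excess risk is at most $(1+\eta)^2$ times the mean in-sample risk of that procedure, with no remainder term. For every uniformly bounded, infinite-dimensional convex model whose minimax risk tends to zero, the distribution-free minimax risk is asymptotically equal, constant included, to the Gaussian minimax risk at the worst fixed design. On a bounded convex model, a single estimator also attains $1+\eta$ times the known-design minimax risk of each design, up to a remainder. When the sup-norm entropy has exponent $p$, the remainder is of order $1/n$ for $p<2$ and $n^{-2/p}$ for $p>2$. The latter order is sharp up to logarithms.

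\textit{keywords}: regression, excess risk, random design, heteroscedastic noise, minimax risk, mutual information.

\textit{AMS2020}: 62G08, 62C20, 62B10.
\end{abstract}

\section{Introduction}

The most precise results on regression over general models concern a fixed design and homoscedastic Gaussian noise. In that setting, Chatterjee \cite{Cha} located the excess risk of least-squares on any convex set, Neykov \cite{Ney} found the minimax rate on any convex set, and sharp oracle inequalities hold for arbitrary collections of linear spaces \cite{LB}.

A random design brings restrictions. Van de Geer and Wainwright \cite{vdGW} extended Chatterjee's theorem to a linearized criterion, which can be computed only if the design law is known. Saumard \cite{Sau} addressed an unknown design and heteroscedastic noise by splitting the empirical process into a linear and a quadratic part. The quadratic part is handled through a local sup-norm envelope, which limits linear models to dimension $o(\sqrt n)$.

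This raises the question of whether such restrictions belong to least-squares or to the statistical problem itself. What is really lost when the design is random, its law is unknown and the noise is heteroscedastic? We study this question for the expected excess risk. We assume known bounds $A$ on the regression function and $\sigma^2$ on the conditional variance of the noise, and nothing about the design. We obtain three answers.
\begin{enumerate}
\item Every risk bound for fixed design and Gaussian noise of variance $\sigma^2+6A^2/\eta$ transfers to random design, within a factor $(1+\eta)^2$ and at each regression function (Theorem \ref{th_transfer}). No control of the quadratic process is needed.
\item On a bounded convex model, three minimax risks agree up to factors depending on $A/\sigma$: the one for unknown design, the one for the worst known design and the one for the worst fixed design. Their ratios tend to one if the model is infinite-dimensional and the risks tend to zero (Theorem \ref{th_minimax}).
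\item On a bounded convex model, knowing a particular design can save at most a factor $1+\eta$ and an additive term, given by an entropy bound on the quadratic process. For entropy exponents above $2$, such a term is unavoidable in general (Theorems \ref{th_each} and \ref{th_lower}).
\end{enumerate}

Earlier comparisons with exact constants rely on the structure of the model. Le Cam equivalence with white noise holds for regular designs and smoothness above half the dimension \cite{BCLZ,Rei}; see \cite{JMR} for additive models. Exact constants with an unknown smooth design density are known on Sobolev classes \cite{EP,Efr}. On a full linear space, least-squares is minimax for each design \cite{Mou}.

For general models, rates are known up to constants when the design law is given \cite{YB,PN}. Distribution-free bounds in terms of global empirical entropy are proved for bounded responses in \cite{RST}. For a single linear space, the bound of \cite{FW} holds under a conditional second moment assumption \cite{MVZ}. The distinct roles of the linear and quadratic processes are emphasized in \cite{Men}. In classification, the value of knowing the design is studied in \cite{DKRZ,BLP}.

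Our argument compares a Gaussian vector with a randomly erased binary vector having the same mean. For every prior, their mutual informations agree up to a small change of the noise level. Differentiating in the erasure probability produces a leave-one-out risk, while differentiating in the Gaussian noise level produces an in-sample risk. A minimax argument and a multi-affine extension then give a predictor that is valid for all noises.

Several ingredients are classical: leave-one-out prediction \cite{HLW,FW}, the tensorization of channel comparisons \cite{KM}, and the two derivative formulas \cite{AKB,GSV}. The comparison of weak channels with Gaussian ones is inspired by work on low-rank matrix estimation \cite{DAM,KXZ}. Our estimators are not least-squares estimators, and we make no claim of computational efficiency. All our bounds are in expectation.

Section \ref{sec_frame} sets up the framework and states two tools. The main results are in Section \ref{sec_main}, and Section \ref{sec_proofs} contains the proofs.

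\section{Heteroscedastic regression with fixed and random designs}\label{sec_frame}

\subsection{Setting}

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d.\ with law $P$ on $\X\times\R$. The first $n$ pairs are observed. Write
\[
Y_i=g_*(X_i)+\xi_i,\qquad \E[\xi_i\mid X_i]=0 .
\]
The law $\mu$ of $X_1$ is the \emph{design}, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. For the least-squares contrast, the excess risk of an estimator $\hat g$ over $g_*$ is $\|\hat g-g_*\|_\mu^2$. Two constants $A,\sigma>0$ are given.

\begin{condition}\label{cond}
It holds $|g_*|\le A$ and $\E[\xi_1^2\mid X_1]\le\sigma^2$ almost surely.
\end{condition}

A \emph{model} is a nonempty set $\G$ of measurable functions bounded by $A$. We denote by $\mathcal P(\G)$ the set of all laws satisfying Condition \ref{cond} with $g_*\in\G$. We assume that $\G$ has a countable subset that is dense for pointwise convergence. The finite-dimensional choices made below can then be made measurably, by standard selection theorems.

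Set $N=n+1$ and $\bX_k=(X_1,\dots,X_k)$. For $\bx\in\X^k$, let $g(\bx)=(g(x_i))_{i\le k}$ and $\G(\bx)=\{g(\bx):g\in\G\}$. We identify $\bx$ with its empirical measure, so that $\|g\|_\bx^2=|g(\bx)|^2/k$, where $|\cdot|$ is the Euclidean norm. A \emph{$b$-cube} is a translate of $[-b,b]^k$. We write $H(b,\bx)$ for the logarithm of the least number of $b$-cubes covering $\G(\bx)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

A \emph{fixed-design procedure} is a measurable map $T:\X^N\times\R^N\to\R^N$. With $Z$ a standard Gaussian vector, its risk and the minimax risk at variance $v$ are
\[
R_T^v(\theta,\bx)=\frac1N\E|T(\bx,\theta+\sqrt vZ)-\theta|^2,\qquad
F(\bx,v)=\inf_T\sup_{\theta\in\G(\bx)}R^v_T(\theta,\bx).
\]
We compare the following minimax risks, for fixed, known and unknown design:
\begin{gather*}
\Mf_n=\sup_{\bx\in\X^N}F(\bx,\sigma^2),\qquad
\Mk_n(\mu)=\inf_{\hat g}\sup_{g_*\in\G}\E\|\hat g-g_*\|_\mu^2,\\
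\Mun_n=\inf_{\hat g}\sup_{P\in\mathcal P(\G)}\E\|\hat g-g_*\|_\mu^2 .
\end{gather*}
In $\Mk_n(\mu)$, the design is $\mu$, the estimator may depend on $\mu$, and the noise is $\mathcal N(0,\sigma^2)$ and independent of the design. We set $\Mk_n=\sup_\mu\Mk_n(\mu)$. Clearly $\Mk_n\le\Mun_n$.

All priors in this paper have finite support. For $\theta$ with law $\pi$ on $\R^N$, let
\[
m_\pi(v)=\E\big|\theta-\E[\theta\mid\theta+\sqrt vZ]\big|^2 .
\]
The minimax theorem gives $NF(\bx,v)=\sup_\pi m_\pi(v)$, where $\pi$ ranges over priors on $\G(\bx)$. If $\G$ is convex, then
\begin{equation}\label{scaling}
F(\bx,v)\le F(\bx,av)\le aF(\bx,v)\qquad\text{for }a\ge1 .
\end{equation}
The first inequality follows by adding noise. The second follows by contracting the observation by $a^{-1/2}$ towards a point of $\G(\bx)$.

\subsection{Leave-one-out rules}

Let $\mathcal Y(\theta)$ be the set of random vectors with independent coordinates, mean $\theta$ and variances at most $\sigma^2$. A \emph{leave-one-out rule} is a map $U:\R^N\to\R^N$ such that $U_i(y)$ does not depend on $y_i$. Its risk is
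\[
\mathcal R(U,\theta)=\sup_{Y\in\mathcal Y(\theta)}\E|U(Y)-\theta|^2 .
\]

A family of rules $(U^\bx)_{\bx\in\X^N}$ defines an estimator as follows. To predict at $x$, insert $x$ at position $i$ among $X_1,\dots,X_n$, and call the result $\bx$. Evaluate $U^\bx_i$ on the $n$ observed responses, and let $\hat g(x)$ be the average of these values over $i\le N$. When $x$ is an independent draw from $\mu$, each of these tuples has the law of $\bX_N$. Under Condition \ref{cond}, Jensen's inequality therefore gives
\begin{equation}\label{loo}
\E\|\hat g-g_*\|_\mu^2\le\frac1N\E\,\mathcal R\big(U^{\bX_N},g_*(\bX_N)\big).
\end{equation}

Call a function $R:\Theta\to[0,\infty)$ \emph{attainable at variance $v$} if $m_\pi(v)\le\int R\,d\pi$ for every prior on $\Theta$. The unnormalized risk function of any bounded Gaussian procedure is attainable. So is the constant $NF(\bx,v)$ on $\G(\bx)$. The next result is our main tool, and it holds in any dimension $N\ge1$.

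\begin{proposition}\label{prop}
Let $\Theta\subset[-A,A]^N$ and $\eta\in(0,1]$, and let $R$ be attainable on $\Theta$ at variance $v$.

(i) If $v=\sigma^2+6A^2/\eta$, some leave-one-out rule satisfies $\mathcal R(U,\theta)\le(1+\eta)^2R(\theta)$ for all $\theta\in\Theta$.

(ii) If $v=(1+\eta)\sigma^2$ and $\Theta$ is covered by $e^H$ cubes of half-side $\eta\sigma/10$, some leave-one-out rule satisfies
\[
\mathcal R(U,\theta)\le(1+\eta)R(\theta)+C\,\frac{\sigma^2+A^2}{\eta^2}\,(H\wedge N)\qquad\text{for all }\theta\in\Theta .
\]
\end{proposition}

\subsection{The quadratic process}

The quadratic process enters only when we compete with a statistician who knows a particular design. For $\epsilon\in(0,1/2]$, set
\[
q_\epsilon(\bx)=\sup_{h\in\G-\G}\Big\{\big|\|h\|_\bx^2-\|h\|_\mu^2\big|-\epsilon\big(\|h\|_\bx^2+\|h\|_\mu^2\big)\Big\}\ge0
\]
and
\[
\mathcal J_n^2(\mu)=\E\inf_{0<\delta\le A}\Big(\delta+\frac1{\sqrt n}\int_\delta^A\sqrt{1+H(u,\bX_{2n})}\,du\Big)^2 .
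\]
Note that $\mathcal J_n^2(\mu)\ge A^2/n$. The following lemma combines the sup-norm chaining of \cite{SST} with the offset symmetrization of \cite{LRS}.

\begin{lemma}\label{lem_quad}
For $n\le k\le2n$, it holds $\E q_\epsilon(\bX_k)\le C\mathcal J_n^2(\mu)/\epsilon$.
\end{lemma}

\section{Main results}\label{sec_main}

Our first theorem involves no model at all.

\begin{theorem}\label{th_transfer}
Let $\eta\in(0,1]$ and $v=\sigma^2+6A^2/\eta$. For every fixed-design procedure $T$, there is an estimator $\hat g$ such that, for every law $P$ satisfying Condition \ref{cond},
\[
\E\|\hat g-g_*\|_\mu^2\le(1+\eta)^2\,\E R_T^v\big(g_*(\bX_N),\bX_N\big).
\]
\end{theorem}

The leading factor cannot be replaced by one. Let $\mu$ be uniform on $M$ points, and let $g_*$ take independent values $\pm A$ with equal probability. Every estimator has average risk at least $A^2(1-n/M)$, whereas linear shrinkage has in-sample risk $A^2v/(A^2+v)$. Letting $M\to\infty$, the factor must be at least $1+A^2/v$. Hence a factor $1+O(\eta)$ requires $v\gtrsim A^2/\eta$.

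If $T$ is least-squares on a convex model containing $g_*$, the right-hand side is described by Chatterjee's theorem \cite{Cha}, which involves only a linear Gaussian process. Another choice of $T$ gives the following oracle inequality.

\begin{corollary}\label{cor}
Let $(E_j)$ be a finite family of linear spaces of measurable functions, with dimensions $D_j$, and let $(p_j)$ be positive weights with sum one. With $\eta$ and $v$ as in Theorem \ref{th_transfer}, some estimator satisfies, under Condition \ref{cond},
\[
\E\|\hat g-g_*\|_\mu^2\le(1+\eta)^2\min_j\Big\{\inf_{f\in E_j}\|f-g_*\|_\mu^2+v\,\frac{D_j+4\ln(1/p_j)}{n+1}\Big\}.
\]
\end{corollary}

No relation between the sup-norm and the quadratic norm is needed here. The dimensions and the number of spaces are unrestricted, although the noise has only two moments. For a single space, the bound of \cite{FW,MVZ} has the advantage of a leading constant equal to one.

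On a given model, convex or not, the inflation of the variance can be traded for an entropy term at a fixed scale.

\begin{theorem}\label{th_sharp}
Let $\G$ be a model, $\eta\in(0,1]$ and $v=(1+\eta)\sigma^2$. For every fixed-design procedure $T$, there is an estimator $\hat g$ such that, for every $P\in\mathcal P(\G)$,
\[
\E\|\hat g-g_*\|_\mu^2\le(1+\eta)\,\E R_T^v\big(g_*(\bX_N),\bX_N\big)+C\,\frac{\sigma^2+A^2}{\eta^2n}\,\E H\Big(\frac{\eta\sigma}{10},\bX_N\Big).
\]
\end{theorem}

For fixed $\eta$, the remainder is $O(1/n)$ whenever $\G$ is totally bounded in sup-norm, however fast its entropy grows. For convex models we obtain an identity between minimax risks.

\begin{theorem}\label{th_minimax}
Let $\G$ be a convex model and $\rho=1+6A^2/\sigma^2$.

(i) For all $n\ge1$, it holds $\Mf_n/(9\rho)\le\Mk_n\le\Mun_n\le4\rho\,\Mf_n$.

(ii) If the linear span of $\G$ is infinite-dimensional and $\Mf_n\to0$, then
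\[
\lim_{n\to\infty}\frac{\Mun_n}{\Mf_n}=\lim_{n\to\infty}\frac{\Mk_n}{\Mf_n}=1 .
\]
\end{theorem}

Together with the local entropy formula of \cite{Ney} for $F(\bx,\sigma^2)$, part (i) determines the distribution-free minimax rate of every bounded convex model, without logarithmic loss.

Neither assumption in (ii) can be dropped. Suppose that $A>2\sigma$. For the model $\{a\mathbf 1_{\{1\}}:|a|\le A\}$ on $\{0,1\}$, we have $\Mf_n\le\sigma^2/N$, while a design with $\mu(\{1\})=1/(2n)$ gives $\Mk_n\ge A^2/(4n)$. For the model of all functions on $\mathbb N$ bounded by $A$, we have $\Mf_n\le\sigma^2$ and $\Mk_n=A^2$.

We now compare known and unknown designs one design at a time.

\begin{theorem}\label{th_each}
Let $\G$ be a convex model. There is an estimator $\hat g$, depending only on $(\G,A,\sigma,n)$, such that for every $P\in\mathcal P(\G)$ with design $\mu$ and every $\eta\in(0,1]$,
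\[
\E\|\hat g-g_*\|_\mu^2\le(1+\eta)\Mk_n(\mu)+\frac C{\eta^4}\Big(1+\frac{A^2}{\sigma^2}\Big)\mathcal J_n^2(\mu).
\]
\end{theorem}

This estimator is thus asymptotically minimax, with the exact known-design constant, at every design such that $\mathcal J_n^2(\mu)=o(\Mk_n(\mu))$. Suppose that, on a set of full $\mu$-measure, the sup-norm entropy of $\G$ at scale $u$ is $O(u^{-p})$. Then
\[
\mathcal J_n^2(\mu)=
\begin{cases}
O(n^{-1})&\text{if }p<2,\\
O(n^{-1}\ln^2n)&\text{if }p=2,\\
O(n^{-2/p})&\text{if }p>2.
\end{cases}
\]
For $p<2$, knowing the design is therefore useless to first order as soon as $n\Mk_n(\mu)\to\infty$. For any $p$, it is useless at designs where $\Mk_n(\mu)$ has the usual order $n^{-2/(2+p)}$. At easier designs and for $p>2$, it can change the rate.

\begin{theorem}\label{th_lower}
Let $p>2$ and $A=1$. There is a convex model $\G$ on a countable set, with sup-norm entropy $O(u^{-p})$, that has the following property. For every $n\ge2$ and every estimator $\hat g$, there are a design $\mu$ and a function $g_*\in\G$ such that, with $\mathcal N(0,\sigma^2)$ noise,
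\[
\Mk_n(\mu)\le\frac{2+\sigma^2}n\qquad\text{and}\qquad
\E\|\hat g-g_*\|_\mu^2\ge c\,(n\ln^2n)^{-2/p}.
\]
\end{theorem}

\section{Proofs}\label{sec_proofs}

\subsection{Proofs related to Section \ref{sec_frame}}

We write $I(\cdot\,;\cdot)$ for mutual information and use two published facts. Let $\theta$ take finitely many values, and let $\phi_1,\dots,\phi_r$ be maps into Euclidean spaces. Let $W=(\sqrt{t_j}\,\phi_j(\theta)+Z_j)_{j\le r}$, where the $Z_j$ are independent standard Gaussian vectors. By \cite{GSV}, applied conditionally on the other blocks,
\begin{equation}\label{immse}
\frac{\partial}{\partial t_j}I(\theta;W)=\frac12\E\big|\phi_j(\theta)-\E[\phi_j(\theta)\mid W]\big|^2=\frac14\E|\phi_j(\theta)-\phi_j(\theta')|^2,
\end{equation}
where $\theta$ and $\theta'$ are i.i.d.\ given $W$. When the $\phi_j$ are real-valued, $I(\theta;W)$ is moreover a concave function of $(t_1,\dots,t_r)$ \cite{PP}.

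For $\theta$ with law $\pi$ on $\R^N$, put $I_\pi(t)=I(\theta;\sqrt t\,\theta+Z)$. Then $I_\pi'(t)=m_\pi(1/t)/2$, which is nonincreasing in $t$.

A \emph{channel} is a Markov kernel from an interval of length $2b$. We say that its \emph{gain lies in} $[\alpha,\alpha']$ if, for every finitely valued input $\vartheta$, the information between input and output lies between $\alpha\Var(\vartheta)/2$ and $\alpha'\Var(\vartheta)/2$.

\begin{lemma}\label{lem_channel}
(a) The channel $\vartheta\mapsto\mathcal N(\vartheta,w)$ has gain in $[1/(w+b^2),1/w]$.

(b) Let $s>b$. The channel on $[-b,b]$ whose output lies in $\{-s,s\}$ and has mean $\vartheta$ has gain in $[1/s^2,1/(s^2-b^2)]$.

(c) Let $\theta$ take finitely many values in a $b$-cube. Pass its coordinates independently through channels of gain at most $\alpha$ to get $W$, and through channels of gain at least $\alpha$ to get $W'$. Then $I(\theta;W)\le I(\theta;W')$.
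\end{lemma}

\begin{proof}
(a) The information is at most the mean Kullback divergence of $\mathcal N(\vartheta,w)$ from $\mathcal N(\E\vartheta,w)$, which is $\Var(\vartheta)/(2w)$. By Hoeffding's lemma, the marginal law of the output is sub-Gaussian with variance factor $w+b^2$. By the variational formula for the Kullback divergence, any law with mean $\vartheta$ has divergence at least $(\vartheta-\E\vartheta)^2/(2(w+b^2))$ from this marginal. Averaging over $\vartheta$ gives the lower bound.

(b) The information equals $\E\psi(\vartheta)-\psi(\E\vartheta)$, where $-\psi(x)$ is the entropy of the output for input $x$. It remains to note that $\psi''(x)=1/(s^2-x^2)$.

(c) Replace the outputs one at a time. At step $i$, let $O$ denote the other outputs. Then $I(\theta;O,W_i)=I(\theta;O)+I(\theta_i;W_i\mid O)$, and likewise for $W_i'$. The gain bounds, applied to the conditional law of $\theta_i$, give
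\[
I(\theta_i;W_i\mid O)\le\tfrac\alpha2\,\E\Var(\theta_i\mid O)\le I(\theta_i;W_i'\mid O).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_core}
Let $\lambda\in(0,1]$, $s^2\ge\sigma^2+b^2$, $s^2>2b^2$ and $v>s^2/\lambda$. Set
\[
\Delta=b^2\Big(1+\frac1\lambda\Big),\qquad w=\frac{s^2}\lambda-\Delta>0,\qquad
\kappa=\Big(1+\frac\Delta w\Big)\Big(1+\frac\Delta{v-s^2/\lambda}\Big).
\]
Let $R$ be attainable at variance $v$ on a subset $\Theta$ of a $b$-cube. Let the random set $S\subset\{1,\dots,N\}$ contain each index independently with probability $\lambda$, and put $S_i=S\setminus\{i\}$. There are functions $u_i$ such that, for all $\theta\in\Theta$ and all $Y\in\mathcal Y(\theta)$ independent of $S$,
\[
\sum_{i=1}^N\E\big(u_i(S_i,Y_{S_i})-\theta_i\big)^2\le\kappa R(\theta).
\]
\end{lemma}

\begin{proof}
By translation we may assume that $\Theta\subset[-b,b]^N$. Given $\theta$, let $B\in\{-s,s\}^N$ have independent coordinates and mean $\theta$.

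\emph{Step 1: Bayes risks.} Let $\theta$ have a prior $\pi$ on $\Theta$. For an inclusion probability $\ell$ in place of $\lambda$, define
\[
J(\ell)=I(\theta;S,B_S),\qquad\Lambda(\ell)=\sum_i\E\Var(\theta_i\mid S_i,B_{S_i}).
\]
The function $\Lambda$ is nonincreasing. The function $J$ is a polynomial in $\ell$, being the mean over $S$ of a function of that set. Differentiating and using Lemma \ref{lem_channel}(b), we get
\begin{equation}\label{area}
J'(\ell)=\sum_iI(\theta_i;B_i\mid S_i,B_{S_i})\ge\frac{\Lambda(\ell)}{2s^2}\ge\frac{\Lambda(\lambda)}{2s^2}\qquad\text{for }\ell\le\lambda .
\end{equation}
Revealing an output only with probability $\ell$ multiplies the gain by $\ell$. At $\ell=s^2/v$ the gain is thus at least $1/v$. At $\ell=\lambda$ it is at most $\lambda/(s^2-b^2)=1/(w+b^2)$. Lemma \ref{lem_channel}(a) and (c) yield
\[
J(s^2/v)\ge I_\pi(1/v)\qquad\text{and}\qquad J(\lambda)\le I_\pi(1/w).
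\]
Integrating \eqref{area} from $s^2/v$ to $\lambda$ gives
\[
\frac12\Big(\frac\lambda{s^2}-\frac1v\Big)\Lambda(\lambda)\le I_\pi(1/w)-I_\pi(1/v)\le\frac12\Big(\frac1w-\frac1v\Big)m_\pi(v).
\]
The ratio of the two brackets is $\kappa$. Hence $\Lambda(\lambda)\le\kappa\int R\,d\pi$.

\emph{Step 2: one rule for all $\theta$.} Consider the families $u=(u_i)$ of $[-b,b]$-valued functions of $(S_i,B_{S_i})$. They form a compact convex subset of a finite-dimensional space. The risk
\[
r(u,\theta)=\sum_i\E_\theta\big(u_i(S_i,B_{S_i})-\theta_i\big)^2
\]
is continuous and convex in $u$. By Step 1, $\min_u\int(r(u,\theta)-\kappa R(\theta))\,d\pi(\theta)\le0$ for every prior. For each finite subset of $\Theta$, the minimax theorem then provides $u$ with $r(u,\cdot)\le\kappa R$ on that subset. By the finite intersection property, one $u$ works on all of $\Theta$.

\emph{Step 3: general noise.} Fix $i$ and a value of $S_i$. Extend $u_i$ from $\{-s,s\}^{S_i}$ to the unique polynomial on $\R^{S_i}$ that is affine in each variable. This extension does not depend on $\theta$. Expand it around $\theta$ as $\sum_{D\subset S_i}c_D\prod_{j\in D}(y_j-\theta_j)$. For any vector $Y$ with independent coordinates and mean $\theta$, orthogonality gives
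\[
\E\big(u_i(S_i,Y_{S_i})-\theta_i\big)^2=(c_\emptyset-\theta_i)^2+\sum_{D\ne\emptyset}c_D^2\prod_{j\in D}\Var(Y_j).
\]
If $Y\in\mathcal Y(\theta)$, then $\Var(Y_j)\le\sigma^2\le s^2-\theta_j^2=\Var(B_j)$. The risk under $Y$ is therefore at most the risk under $B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(i) Apply Lemma \ref{lem_core} with $b=A$, $\lambda=1$ and $s^2=\sigma^2+4A^2/\eta$. Then $\Delta=2A^2$, $w\ge2A^2/\eta$ and $v-s^2=2A^2/\eta$, so that $\kappa\le(1+\eta)^2$.

(ii) If $H>N$, the rule $U=0$ suffices. Otherwise set
\[
\epsilon=\eta/10,\qquad b=\epsilon\sigma,\qquad\lambda=1-\epsilon,\qquad s^2=\sigma^2+b^2 .
\]
Then $s^2/\lambda\le(1+2\epsilon)\sigma^2$, $\Delta\le3\epsilon^2\sigma^2$ and $w\ge\sigma^2$. Hence $v-s^2/\lambda\ge8\epsilon\sigma^2$ and $\kappa\le(1+\epsilon)^2$. Apply Lemma \ref{lem_core} to the intersection of $\Theta$ with each cube of the cover. This gives rules $u^k$ for $k\le e^H$. Let $V$ be the complement of $S$, and put $f^k=(u^k_i(S,Y_S))_{i\in V}$. The event $\{i\in V\}$ is independent of $(S_i,Y)$. So, if $\theta\in\Theta$ lies in cube $k$,
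\begin{equation}\label{stage1}
\E|f^k-\theta_V|^2\le\epsilon\kappa R(\theta).
\end{equation}

We now combine the vectors $f^k$ using the responses in $V$. Fix $(S,Y_S)$ and let $v'=\sigma^2+6A^2/\epsilon$. For $\vartheta$ with a prior $\pi$ on $[-A,A]^V$, let $k(\vartheta)$ be the index of a nearest $f^k$. Conditioning on this index costs at most $H$ in information. Therefore
\[
\frac{m_\pi(v')}{2v'}\le I_\pi(1/v')\le H+\frac{\E|\vartheta-f^{k(\vartheta)}|^2}{2v'} .
\]
Thus $\vartheta\mapsto\min_k|f^k-\vartheta|^2+2v'H$ is attainable at variance $v'$. By part (i), there is a leave-one-out rule $(a_i)_{i\in V}$ acting on $Y_V$ such that
\[
\sum_{i\in V}\E\big[(a_i-\theta_i)^2\mid S,Y_S\big]\le(1+\epsilon)^2\Big(\min_k|f^k-\theta_V|^2+2v'H\Big).
\]
Let $U_i$ be the average of $a_i$ over the law of $S$ given $i\in V$. It does not depend on $Y_i$. By Jensen's inequality and \eqref{stage1},
\[
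\E|U(Y)-\theta|^2\le\frac1\epsilon\,\E\sum_{i\in V}(a_i-\theta_i)^2\le(1+\epsilon)^4R(\theta)+\frac{2(1+\epsilon)^2v'H}\epsilon .
\]
Since $(1+\epsilon)^4\le1+\eta$, the result follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_quad}]
Introduce an independent copy of the sample and independent random signs $e_i$. Jensen's inequality and symmetry give
\[
\E q_\epsilon(\bX_k)\le\frac2k\,\E\sup_{h\in\G-\G}\Big\{\Big|\sum_ie_ih^2(X_i)\Big|-\epsilon\sum_ih^2(X_i)\Big\}.
\]
Condition on $\bX_{2n}$ and view $h$ as a vector of $\R^k$. Let $\delta_j=A2^{-j}$ and $H_j=H(\delta_j,\bX_{2n})$. Approximate $h$ within $2\delta_j$ in sup-norm by a difference of two centres of a minimal cover, using $0$ when $j=0$. Soft-threshold this approximation at level $2\delta_j$, and call the result $h_j$. Coordinatewise, $|h_j|\le|h|$ and $|h-h_j|\le4\delta_j$.

The vector $a_j=h_j^2-h_{j-1}^2$ takes at most $e^{4H_j}$ values as $h$ varies. It is bounded coordinatewise by $24\delta_j|h|$. For a set of $M$ vectors $a$ and any $\lambda>0$, the exponential moment bound for random signs gives
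\[
\E\max_a\Big\{|\langle e,a\rangle|-\frac\lambda2|a|^2\Big\}\le\frac{\ln(2M)}\lambda .
\]
Fix $J\ge0$, and let $\Gamma=\sum_{j=1}^J\delta_j\sqrt{1+H_j}$. At level $j\le J$, use this bound with $\lambda_j=\epsilon\sqrt{1+H_j}/(576\,\delta_j\Gamma)$. The offsets $\lambda_j|a_j|^2/2$ sum to at most $\epsilon|h|^2/2$, and the right-hand sides sum to at most $C\Gamma^2/\epsilon$. The last approximation error satisfies
\[
\sum_i|h^2-h_J^2|(X_i)\le8\delta_J\sum_i|h(X_i)|\le\frac\epsilon2|h|^2+\frac{32k\delta_J^2}\epsilon .
\]
The conditional expectation of the supremum is therefore at most $C(k\delta_J^2+\Gamma^2)/\epsilon$. Given $\delta\in(0,A]$, take the least $J$ with $\delta_J\le4\delta$. Then $\Gamma\le2\int_\delta^A\sqrt{1+H(u,\bX_{2n})}\,du$. Optimizing over $\delta$ and taking expectations completes the proof.
\end{proof}

\subsection{Proofs related to Section \ref{sec_main}}

\begin{proof}[Proof of Theorems \ref{th_transfer} and \ref{th_sharp}]
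Truncating $T$ to $[-A,A]^N$ does not increase its risk on that cube. For each $\bx$, the function $NR_T^v(\cdot,\bx)$ is then attainable at variance $v$. Apply Proposition \ref{prop}(i) with $\Theta=[-A,A]^N$, or Proposition \ref{prop}(ii) with $\Theta=\G(\bx)$. Inequality \eqref{loo} gives the two theorems.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \cite{LB}, an exponentially weighted mixture $T$ of the least-squares fits satisfies, for all $\theta\in\R^N$,
\[
NR_T^v(\theta,\bx)\le\min_j\Big\{\inf_{f\in E_j}|f(\bx)-\theta|^2+vD_j+4v\ln(1/p_j)\Big\}.
\]
Apply Theorem \ref{th_transfer}, and bound the expectation of each infimum by the infimum of the expectations.
\end{proof}

The lower bounds on $\Mk_n(\mu)$ rest on the following observation. Draw $g$ from a prior on $\G$. Let $L(k)$ be the information between $g$ and $k$ observations with design $\mu$ and $\mathcal N(0,\sigma^2)$ noise. The sequence $L$ is concave, because the observations are conditionally i.i.d. By Lemma \ref{lem_channel}(a), $2\sigma^2(L(k+1)-L(k))$ is at most the Bayes risk with $k$ observations. That risk decreases with $k$, so
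\begin{equation}\label{increment}
L(k)-L(n)\le\frac{k-n}{2\sigma^2}\,\Mk_n(\mu)\qquad\text{for }k\ge n .
\end{equation}

We also need to know that the entropy at a fixed scale is negligible.

\begin{lemma}\label{lem_negl}
Under the assumptions of Theorem \ref{th_minimax}(ii), $\sup_{\bx\in\X^N}H(b,\bx)=o(N\Mf_n)$ for every $b>0$.
\end{lemma}

\begin{proof}
Suppose that $\G(\bx)$ contains an isometric copy of $[-\gamma,\gamma]^d$. The uniform prior on its vertices shows that
\begin{equation}\label{cube}
NF(\bx,\sigma^2)\ge c\,d\,(\gamma^2\wedge\sigma^2).
\end{equation}
If $N$ points are shattered with margin $\gamma$, then $\G(\bx)$ contains a $\gamma$-cube by convexity. Since $\Mf_n\to0$, the fat-shattering dimension of $\G$ is thus finite at every scale. By the covering number bound of \cite{ABCH}, this implies $\sup_\bx H(b,\bx)=O(\ln^2N)$ for each fixed $b$.

Fix $g_0\in\G$. We choose functions $h_j\in\G-g_0$ and points $z_j\in\X$ recursively, keeping the matrix $Q_k=(h_j(z_i))_{i,j\le k}$ invertible. Let $\Pi_kh$ be the element of the span of $h_1,\dots,h_k$ that agrees with $h$ at $z_1,\dots,z_k$. Then
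\[
\det Q_{k+1}=\det Q_k\cdot(h_{k+1}-\Pi_kh_{k+1})(z_{k+1}).
\]
The last factor can be made nonzero, because the span of $\G$ is infinite-dimensional.

Take $k=2d$, and let $\varsigma_d>0$ be the $d$-th largest singular value of $Q_k$. By convexity, the restriction of $\G$ to $z_1,\dots,z_k$ contains a translate of $Q_k[0,1/k]^k$. Let $\bx\in\X^N$ consist of these points, each repeated at least $\lfloor N/k\rfloor$ times. Then $\G(\bx)$ contains a $d$-dimensional ball of radius $\varsigma_d\sqrt{\lfloor N/k\rfloor}/(2k)$. As soon as this radius exceeds $\sigma\sqrt d$, \eqref{cube} gives $N\Mf_n\ge c\sigma^2d$. Hence $N\Mf_n\to\infty$. This proves the lemma when $\G$ is totally bounded in sup-norm.

Otherwise, since $\G$ is bounded, there is $c_0>0$ such that no finite-dimensional space of bounded functions approximates all of $\G-g_0$ within $c_0$ in sup-norm. We can then arrange that $|\det Q_k|\ge c_0^k$. All singular values are at most $2Ak$, so $\varsigma_d\ge c_0^2/(2Ak)$. The radius condition now holds with $d$ of order $N^{1/6}$. Thus $N\Mf_n\gtrsim N^{1/6}$, which dominates $\ln^2N$.
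\end{proof}

\begin{proof}[Proof of Theorem \ref{th_minimax}]
\emph{Upper bounds.} Apply Proposition \ref{prop} to the constant $R=NF(\bx,v)$, and use \eqref{scaling} and \eqref{loo}. Part (i) of the proposition, with $\eta=1$, gives $\Mun_n\le4\rho\Mf_n$. Under the additional assumptions of (ii), part (ii) of the proposition and Lemma \ref{lem_negl} give $\limsup\Mun_n/\Mf_n\le(1+\eta)^2$ for every $\eta$.

\emph{Lower bounds.} Fix $\bx\in\X^N$, and let $\mu$ be its empirical measure. Draw $g$ from a prior on $\G$, and let $\pi$ be the law of $\theta=g(\bx)$. A sample of size $k$ amounts to observing each $\theta_i$ a number $\nu_i$ of times, where $(\nu_i)$ is multinomial. Concavity of the information in the precisions gives
\[
L(n)\le I_\pi\big(n/(N\sigma^2)\big)\le I_\pi(1/\sigma^2).
\]
By concavity of $L$, the value $L(k)$ is at least the information in a sample of Poisson size with mean $k$. In such a sample, the $\nu_i$ are independent Poisson variables with mean $a=k/N$. On an interval of length $2b$, each coordinate channel then has gain at least
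\[
\E\frac{\nu_i}{\sigma^2+\nu_ib^2}=a\,\E\frac1{\sigma^2+(\nu_i+1)b^2}\ge\frac\tau{\sigma^2},
\qquad\tau:=\frac a{1+(a+1)b^2/\sigma^2}.
\]
Assign $\theta$ to one cube of a minimal cover by $b$-cubes, and apply Lemma \ref{lem_channel}(c) conditionally on that cube. This conditioning lowers each information by an amount between $0$ and $H(b,\bx)$. Hence $L(k)\ge I_\pi(\tau/\sigma^2)-H(b,\bx)$. If $\tau>1$, it follows that
\[
L(k)-L(n)\ge\frac{\tau-1}{2\sigma^2}\,m_\pi(\sigma^2/\tau)-H(b,\bx).
\]
Take the supremum over priors, and use \eqref{increment} and \eqref{scaling}. We obtain
\begin{equation}\label{star}
\frac{k-n}N\,\Mk_n\ge\Big(1-\frac1\tau\Big)F(\bx,\sigma^2)-\frac{2\sigma^2H(b,\bx)}N .
\end{equation}

For (ii), take $k=\lceil(1+\eta)N\rceil$ and a small fixed $b$. Taking the supremum over $\bx$ and using Lemma \ref{lem_negl}, we get
\[
\liminf_{n\to\infty}\frac{\Mk_n}{\Mf_n}\ge\frac1\eta\Big(1-\frac{1+(2+\eta)b^2/\sigma^2}{1+\eta}\Big).
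\]
Letting $b\to0$ and then $\eta\to0$ proves (ii).

For (i), fix $g_0\in\G$ and let $\delta^2=\sigma^2/(\sigma^2+4A^2)\ge1/\rho$. Apply \eqref{star} to the submodel $(1-\delta)g_0+\delta\G$, with $b=\sigma/2$ and $k=3N$. Since $\delta A\le b$, its entropy term vanishes, and $\tau=3/2$. Its fixed-design minimax risk is $\delta^2F(\bx,\sigma^2/\delta^2)\ge F(\bx,\sigma^2)/\rho$. Hence $3\Mk_n\ge F(\bx,\sigma^2)/(3\rho)$ for all $\bx$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_each}]
\emph{The estimator.} For each $\bx$ and $\eta$, Proposition \ref{prop}(ii) and \eqref{scaling} give a rule whose risk on $\G(\bx)$, divided by $N$, is at most
\[
(1+\eta)^2F(\bx,\sigma^2)+C\,\frac{\sigma^2+A^2}{\eta^2}\Big(1\wedge\frac{H(\eta\sigma/10,\bx)}n\Big).
\]
This bound is known once $\bx$ is given. Choose $\eta=\eta(\bx)$ to minimize it up to $A^2/n$, and let $\hat g$ be the estimator built from the resulting rules.

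In the definition of $\mathcal J_n$, either $\delta\ge b/2$ or the integral is at least $(b/2)\sqrt{H(b,\bX_N)}$. Hence $\E[1\wedge(H(b,\bX_N)/n)]\le4\mathcal J_n^2(\mu)/b^2$ for every $b>0$. By \eqref{loo}, for all $\eta\in(0,1]$,
\begin{equation}\label{each1}
\E\|\hat g-g_*\|_\mu^2\le(1+\eta)^2\,\E F(\bX_N,\sigma^2)+\frac C{\eta^4}\Big(1+\frac{A^2}{\sigma^2}\Big)\mathcal J_n^2(\mu).
\end{equation}
It remains to compare $\E F(\bX_N,\sigma^2)$ with $\Mk_n(\mu)$.

\emph{Changing the norm.} Fix a prior on $\G$. For a probability measure $\nu$ on $\X$, let $\phi_\nu$ embed its support isometrically, for $\|\cdot\|_\nu$, into a Euclidean space. Define
\[
\mathcal I_\nu(t)=I\big(g;\sqrt t\,\phi_\nu(g)/\sigma+Z\big).
\]
Thus $L(k)=\E\,\mathcal I_{\bX_k}(k)$. We claim that if $\|h\|_\nu^2\le\beta\|h\|_{\nu'}^2+r$ for all $h\in\G-\G$, then
\begin{equation}\label{contraction}
\mathcal I_\nu(t)\le\mathcal I_{\nu'}(\beta t)+\frac{tr}{4\sigma^2}.
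\end{equation}
Indeed, observe both embeddings, with parameters $ut$ and $(1-u)\beta t$ for $u\in[0,1]$. By \eqref{immse}, the derivative of the information in $u$ is
\[
\frac t{4\sigma^2}\,\E\big[\|g-g'\|_\nu^2-\beta\|g-g'\|_{\nu'}^2\big]\le\frac{tr}{4\sigma^2}.
\]
Integrating proves the claim. For $r=0$, it is the entropic Kneser--Poulsen inequality of \cite{AL}.

\emph{The comparison.} Let $\epsilon=\eta^2/40$, $\beta=(1+\epsilon)/(1-\epsilon)$ and $k=n+\lceil\eta n\rceil$. Then $N\le k\le\min(2n,(1+\eta)N)$. Since $\beta^2\le1+5\epsilon$,
\begin{equation}\label{gap}
k/\beta^2-\beta^2n\ge k-n-15\epsilon n\ge\frac{k-n}{1+\eta}.
\end{equation}
For any tuple $\bx$, inequality \eqref{contraction} applies in both directions between $\bx$ and $\mu$, with $r=2q_\epsilon(\bx)$. Fix $\bx\in\X^N$, and put $\bar q=\max_{n\le j\le2n}\E q_\epsilon(\bX_j)$. Passing from the random sample to $\mu$, and then from $\mu$ to $\bx$, gives
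\[
L(n)\le\mathcal I_\bx(\beta^2n)+\frac n{\sigma^2}\big(\bar q+q_\epsilon(\bx)\big),\qquad
L(k)\ge\mathcal I_\bx(k/\beta^2)-\frac n{\sigma^2}\big(\bar q+q_\epsilon(\bx)\big).
\]
Let $\pi$ be the law of $g(\bx)$. For $t\le k$, we have $2\sigma^2\mathcal I_\bx'(t)\ge m_\pi(N\sigma^2/k)/N$. By \eqref{scaling}, the supremum of the last quantity over priors is at least $F(\bx,\sigma^2)/(1+\eta)$. Combining these facts with \eqref{increment} and \eqref{gap} yields
\[
\Mk_n(\mu)\ge\frac{F(\bx,\sigma^2)}{(1+\eta)^2}-\frac4\eta\big(\bar q+q_\epsilon(\bx)\big).
\]
Integrate over $\bx$ with respect to $\mu^{\otimes N}$ and apply Lemma \ref{lem_quad}. This gives
\[
\E F(\bX_N,\sigma^2)\le(1+\eta)^2\Mk_n(\mu)+C\eta^{-3}\mathcal J_n^2(\mu).
\]
Insert this bound into \eqref{each1}, and replace $\eta$ by $\eta/15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_lower}]
As in \cite{DKRZ}, the design will determine the regression function in a way that a sample does not reveal.

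\emph{The model.} For $j\ge1$, let $d=2^j$, $m=2d^2$ and $\gamma_j=(j^22^j)^{-1/p}$. List the field $\mathbb F$ with $2m$ elements as $a_1,\dots,a_m,a_1',\dots,a_m'$. Let $\chi:\mathbb F\to\{-1,1\}$ take each value equally often. For each polynomial $Q$ over $\mathbb F$ of degree less than $2d$, define on $\X_j=\{1,\dots,m\}\times\mathbb F$ the function
\[
f_Q(i,y)=\gamma_j\,\chi(Q(a_i'))\,\mathbf 1\{y=Q(a_i)\}.
\]
Let $\G_j$ be the convex hull of $0$ and the $f_Q$. Let $\X$ be the disjoint union of the $\X_j$. The model $\G$ consists of the functions whose restriction to each $\X_j$ lies in $\G_j$.

\emph{Entropy.} If $u\ge\gamma_j$, one sup-norm ball of radius $u$ covers $\G_j$. If $u<\gamma_j$, we use Maurey's sampling argument. By Hoeffding's inequality and a union bound over $\X_j$, each element of $\G_j$ is within $u$ of an average of at most $Cj(\gamma_j/u)^2$ generators. The logarithm of the number of generators is at most $Cj2^j$. The entropy of $\G_j$ is therefore at most $C\gamma_j^{2-p}u^{-2}$. Since $p>2$, these bounds grow geometrically in $j$. Their sum over the indices with $\gamma_j>u$ is $O(u^{-p})$.

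\emph{Known design.} Choose $j$ with $n<d\le2n$, and let $\mu_Q$ be uniform on $\{(i,Q(a_i)):i\le m\}$. Distinct polynomials agree at fewer than $2d$ points. Hence $\|f_{Q'}\|_{\mu_Q}^2\le2d/m\le1/n$ for $Q'\ne Q$. Every $g\in\G$ is thus within $n^{-1/2}$ of the line spanned by $\varphi=f_Q/\gamma_j$, and $|\varphi|=1$ almost everywhere. The estimator $\big(n^{-1}\sum_lY_l\varphi(X_l)\big)\varphi$ has squared bias at most $1/n$ and variance at most $(1+\sigma^2)/n$. So $\Mk_n(\mu_Q)\le(2+\sigma^2)/n$ for every $Q$.

\emph{Unknown design.} Draw $Q$ uniformly, and take $\mu=\mu_Q$ and $g_*=f_Q$. Let $i_1,\dots,i_n$ be the first coordinates of the sample points, and let $i_0$ be that of an independent test point. With probability at least $1-n/m\ge1/2$, the index $i_0$ is new. Condition on such indices and on the noise. The data and the test point then depend on at most $2n+1$ values of $Q$, none of which is $Q(a'_{i_0})$. Any $2d\ge2n+2$ values of $Q$ at distinct points are independent and uniform. The sign of $g_*$ at the test point is therefore a fair coin, independent of the data and of the test point. The risk of $\hat g$, averaged over $Q$, is at least $\gamma_j^2/2\ge c\,(n\ln^2n)^{-2/p}$. Hence the same bound holds for some $Q$.
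\end{proof}

\end{document}
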